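\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\inprod}[2]{\langle#1,#2\rangle}
\newcommand{\tmix}{T_{\mathrm{mix}}}
\newcommand{\tw}{\tilde w}

\title{Finite Propagation Speed and Tight Lower Bounds\\ for All Reversible Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
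\maketitle

\begin{abstract}
Lee, Shen and Tian showed that Metropolized Hamiltonian Monte Carlo mixes in $\tilde O(\kappa d)$ iterations on $d$-dimensional logconcave targets with condition number $\kappa$. They suggested that standard Metropolized methods cannot avoid the linear dependence on $\kappa$. We prove this for every reversible Markov chain, whatever its proposal and filter, even for Gaussian targets with a known mode and a warm start. A reversible chain making $K=O(d^{1/3})$ adaptive gradient queries per step needs $\Omega(\kappa/K^2)$ steps. One making $K\le d/10$ function evaluations per step needs $\Omega(\kappa d/K)$ steps, so random walk Metropolis is minimax optimal in this class.

For $d\ge\mathrm{poly}(\kappa)$ we determine the whole tradeoff on Gaussians up to a factor $\log^2d$. If each step evaluates $K$ adaptively chosen linear functionals of the log-density, the optimal mixing time is $1+\kappa\min(d/K,d^2/K^2)$. In the same regime we show that the zeroth-order complexity of Gaussian sampling over all algorithms, reversible or not, is $\Theta(d\sqrt\kappa\log d)$. The main tool is a finite propagation speed theorem: $kd$ arbitrary adaptive linear measurements of a Gaussian random matrix reach no further than $O(k)$ steps of the Lanczos method.
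\end{abstract}

\section{Introduction}

Many of the Markov chains used to sample from a density proportional to $\exp(-f)$ on $\R^d$ are built in the same way. A step inspects $f$ at a few points, proposes a move, and enforces detailed balance, usually with a Metropolis filter. Random walk Metropolis (RWM), the Metropolis-adjusted Langevin algorithm (MALA) and Metropolized Hamiltonian Monte Carlo (HMC) have this form, as do their multiple-try and delayed-rejection variants. The designer may choose any proposal at all. This paper asks how much that freedom is worth.

We work in the setting where $f$ is $\mu$-strongly convex and $L$-smooth, with condition number $\kappa=L/\mu$. Minimizing such a function takes $\tilde O(\sqrt\kappa)$ gradients, where $\tilde O$ hides logarithmic factors. Lee, Shen and Tian \cite{LST20} proved that Metropolized HMC with one leapfrog step mixes in $\tilde O(\kappa d)$ iterations, and proposed that the quadratic gap in $\kappa$ is real. Their reason was an analogy. The hard instance for optimization is a path, and a random walk needs $n^2$ steps to cross a path of length $n$. Their formal evidence concerned the step size of one algorithm. We turn the analogy into a theorem about all reversible chains.

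\subsection{Previous work}

Existing lower bounds are of two kinds. The first kind fixes an algorithm and shows that no choice of its parameters is fast. Ideal HMC with integration time $O(L^{-1/2})$ has relaxation time $\Omega(\kappa)$ \cite{CV19}. MALA needs $\tilde\Omega(\kappa\sqrt d)$ steps from a warm start \cite{CLA21,WSC22} and $\tilde\Omega(\kappa d)$ steps from an exponentially warm start \cite{LST21}. The last paper also treats leapfrog HMC with a fixed step size and step count. These proofs compute with a particular proposal, so they leave open whether a different proposal does better.

The second kind holds for all algorithms. Chewi, de Dios Pont, Li, Lu and Narayanan \cite{CDL23} showed that $\Theta(\sqrt\kappa\log d)$ gradients are necessary and sufficient to sample a Gaussian in high dimension, and Zhou and Suzuki \cite{ZS26} refined the dependence on the dimension and the accuracy. These results belong to the theory of matrix-vector queries \cite{SER18,BHSW20}. They do not see the cost of reversibility, and they charge a function value as much as a full gradient. For general linear measurements of a matrix, Kacham and Woodruff \cite{KW23} bound the number of adaptive rounds needed for low-rank recovery.

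On the algorithmic side, RWM mixes from a warm start in $O(\kappa d)$ steps using function values alone \cite{ALPW24}. Square-root dependence on $\kappa$ is now known in several settings, including Metropolized HMC on Gaussians \cite{AGS24} and under a Lipschitz Hessian \cite{BR26}, and the proximal bouncy particle sampler from a warm start \cite{CCLZ26}. So the linear dependence is not a property of sampling itself. These accelerated methods use long trajectories or persistent momentum, in line with the theory of lifted chains \cite{CLP99}. What remains of the proposal in \cite{LST20} is the following question.

\begin{question}\label{q:main}
How fast can a reversible Markov chain mix if each step makes $K$ queries to $f$?
\end{question}

\begin{table}[h]
\centering
\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Algorithms covered} & \textbf{Lower bound} & \textbf{Unit}\\
\hline
Ideal HMC, short integration time \cite{CV19} & $\kappa$ & steps\\
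MALA, warm start \cite{WSC22} & $\kappa\sqrt d/\mathrm{polylog}(\kappa d)$ & steps\\
All algorithms \cite{CDL23} & $\sqrt\kappa\log d$ & gradients\\
\hline
All reversible chains, $K$ gradients (Theorem~\ref{thm:allkappa}) & $\kappa/K^2$ & steps\\
All reversible chains, $K$ values (Theorem~\ref{thm:allkappa}) & $\kappa d/K$ & steps\\
All reversible chains, $K$ scalar queries (Theorem~\ref{thm:tradeoff}) & $\kappa\min(d/K,\,d^2/K^2)$ & steps\\
All algorithms (Theorem~\ref{thm:total}) & $d\sqrt\kappa\log d$ & scalar queries\\
\hline
\end{tabular}
\caption{Lower bounds for strongly logconcave sampling, in sufficiently high dimension.}
\end{table}

\subsection{Our contribution}

We answer Question~\ref{q:main} in an information-theoretic model. A step may choose its queries adaptively and compute without limit, and the answers are exact real numbers. All hard instances are centered Gaussians, and the chain starts from a $2$-warm distribution. A \emph{scalar query} returns any one linear functional of $f$, such as a value, a partial derivative or a Laplacian. A gradient costs $d$ scalar queries. For $\kappa$ above an absolute constant, we prove the following.

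\begin{enumerate}
\item A reversible chain with $K=O(d^{1/3})$ gradient queries per step needs $\Omega(\kappa/K^2)$ steps (Theorem~\ref{thm:allkappa}). There is no upper restriction on $\kappa$. Hence the exponent of $\kappa$ in \cite{LST20} is optimal among all reversible chains with $O(1)$ gradients per step, including in the regime $\kappa>d$ that motivated that paper.
\item A reversible chain with $K\le d/10$ function values or directional derivatives per step needs $\Omega(\kappa d/K)$ steps, again for every $\kappa$ (Theorem~\ref{thm:allkappa}). For $K\ge2$, RWM attains this on all strongly logconcave targets with condition number $\kappa$, up to a constant factor.
\item If $d\ge\mathrm{poly}(\kappa)$, a reversible chain with $K$ scalar queries per step needs $\Omega(\kappa\min(d/K,d^2/K^2))$ steps, for every $K$ (Theorem~\ref{thm:tradeoff}). On Gaussians, function values alone attain this up to $\log^2d$ (Proposition~\ref{prop:upper}). So longer steps save no queries until a step reads a full gradient's worth of numbers, and full acceleration requires steps of about $d\sqrt\kappa$ queries.
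\item If $d\ge\mathrm{poly}(\kappa)$, every algorithm needs $\Omega(d\sqrt\kappa\log d)$ scalar queries to draw a fresh sample, even when it is given one exact sample (Theorem~\ref{thm:total}). This is tight. For function values it improves the bound implied by \cite{CDL23} by a factor of $d$.
\end{enumerate}

\subsubsection{Finite propagation speed}

In the Lanczos basis, a Gaussian symmetric matrix $W$ is close to the adjacency matrix of a path \cite{Tro84}, and each matrix-vector product advances one edge. Let $U_j$ be the Chebyshev polynomials of the second kind. One way to express this speed limit is that $v^\top U_j(W/2)w$ nearly vanishes for $j>2k$, whenever $v,w$ are unit vectors in a Krylov space of depth $k$.

General scalar queries generate no Krylov space, and $d$ of them can already touch every direction. Theorem~\ref{thm:speed} shows that the speed limit survives: after $kd$ adaptive scalar queries, $v^\top U_j(W/2)w$ decays exponentially in $j$ beyond $O(k)$. The proof tracks the revealed part $S$ of $W$ and its matrix quadratic variation $V$. The conditional resolvent of $W$ is governed by the matrix $I-mS+m^2V$, by the integration-by-parts method of \cite{HT05}. This matrix has the form that appears in the Ihara--Bass formula \cite{Bas92}, whose zeta function is trivial on trees. Our key observation is that its normalized determinant stays close to $1$ under \emph{every} adaptive strategy. Cramer's rule then approximates the resolvent by an entire function of controlled growth, which takes the place of a polynomial of degree $O(k)$.

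\subsubsection{Mixing time analysis}

\paragraph{Planting.} The current point of a stationary chain is correlated with the target and may leak its slow directions. We use the planting method \cite{ACO08}: the prior on the target is chosen so that, given the current point, the unknown matrix is again essentially Gaussian.

\paragraph{Slow statistics.} A chain can move far for free, for example by $x\mapsto-x$. We show that stationarity allows little else. Certain even statistics of the slow directions change by $O(k^2/\kappa)$ in mean square after $k\ge1$ gradients' worth of queries.

\paragraph{Diffusion.} Reversibility enters only at the end. For a reversible chain, mean squared changes grow at most linearly in time. This converts the speed limit into a mixing time bound and produces the square in the path analogy.

\subsection{Discussion}

The bounds on reversible chains do not cover methods that carry momentum or a learned preconditioner between steps. Those methods are subject only to Theorem~\ref{thm:total}. Our instances are Gaussian, and they do not explain the factor $\sqrt d$ that MALA pays on general targets. We leave two questions.

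\begin{question}
On general strongly logconcave targets, does every reversible chain with $K$ gradients per step need $\tilde\Omega(\kappa\sqrt d/K^2)$ steps in high dimension?
\end{question}

\begin{question}
For chains making at most $K\le cd^2$ scalar queries in every step, does the bound of Theorem~\ref{thm:tradeoff} hold without the assumption $d\ge\mathrm{poly}(\kappa)$?
\end{question}

\section{Preliminaries}

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean and operator norms and $\fro\cdot$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. A distribution $\pi_0$ is \emph{$2$-warm} for $\pi$ if $d\pi_0/d\pi\le2$.

Our targets are $\pi_A=\Nor(0,A^{-1})$, with $f(x)=\frac12x^\top Ax$ and $\frac L\kappa I\preceq A\preceq LI$. The parameters $d,\kappa,L$ are known. Rescaling $x$ changes $L$, so we choose $L$ freely in each section.

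A \emph{GOE matrix} is a symmetric $d\times d$ matrix $W$ with density proportional to $\exp(-\frac d4\fro W^2)$. Its coordinates in any Frobenius-orthonormal basis are independent $\Nor(0,2/d)$. Let $\rho_W$ be the empirical eigenvalue distribution of $W$, $\rho$ the semicircle law on $[-2,2]$, and $\mathcal W_1$ the Wasserstein distance.

\begin{fact}[\cite{DS01,Dal12}]\label{fact:goe}
A GOE matrix satisfies $\Pr[\norm W\ge2+t]\le2e^{-dt^2/4}$ and $\E\,\mathcal W_1(\rho_W,\rho)\le Cd^{-1/2}$.
\end{fact}

For complex $m$, define
\[H_W(m)=\big((1+m^2)I-mW\big)^{-1},\qquad\text{so that}\qquad mH_W(m)=\big((m+m^{-1})I-W\big)^{-1}.\]
For $\lambda=2\cos\varphi$ we have $1+m^2-m\lambda=(1-me^{i\varphi})(1-me^{-i\varphi})$. Consequently
\begin{equation}\label{eq:Hbound}
\norm{H_W(m)}\le2/s^2\qquad\text{if }|m|\le1-s\text{ and }\norm W\le2+s^2/2.
\end{equation}
Also $(1+m^2-m\lambda)^{-1}=\sum_jm^jU_j(\lambda/2)$, and the $U_j(\lambda/2)$ are orthonormal under $\rho$. So for $|m|,|\theta|<1$,
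\begin{equation}\label{eq:cheb}
\int\frac{d\rho(\lambda)}{(1+m^2-m\lambda)(1+\theta^2-\theta\lambda)}=\frac1{1-\theta m}.
\end{equation}

\begin{lemma}[Extrapolation]\label{lem:extrap}
Let $k\ge0$ and $0<s\le\frac1{10}$. Suppose an entire function $h$ satisfies $|h|\le e^k$ on $|m|\le3$ and $|h|\le M$ on $|m|=1-s$. Then $|h|\le e^{4ks}(M+\sqrt M)$ on $|m|\le1+2s$.
\end{lemma}
\begin{proof}
The three circles theorem gives the bound $M^{1-\gamma}e^{k\gamma}$, where $\gamma=\log\frac{1+2s}{1-s}\big/\log\frac3{1-s}\le4s\le\frac12$.
\end{proof}

\subsection{Algorithms}

A \emph{scalar query} chooses a symmetric matrix $M$ and receives $\tr(MA)$. On our targets, every linear functional of $f$ has this form. A \emph{gradient query} at $p$ receives $Ap$, which also determines $f(p)$. Algorithms are measurable, randomized and adaptive. When we run an algorithm on a matrix outside the target class, we cut it off at its query budget and let it output an arbitrary point.

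\begin{definition}
A \emph{reversible sampler} is an algorithm that receives $x\in\R^d$, makes queries, and outputs $y\in\R^d$, such that for every target its transition kernel $P_A$ is reversible with respect to $\pi_A$. Only the current point is passed from one step to the next. Its \emph{mixing time} $\tmix$ is the least $n$ such that $\norm{\pi_0P_A^n-\pi_A}_{\mathrm{TV}}\le\frac1{50}$ for every target and every $2$-warm $\pi_0$.
\end{definition}

Note that $\tmix\ge1$. The following standard argument is the only place where our lower bounds use reversibility rather than stationarity.

\begin{lemma}[Diffusion]\label{lem:diffusion}
Consider a reversible sampler. Suppose that for some target, some $n\ge1$ and some $\phi:\R^d\to[-1,1]$ with $\Var_{\pi_A}\phi\ge\frac16$, the stationary chain satisfies $\E(\phi(x_n)-\phi(x_0))^2\le\epsilon\le\frac1{12}$. Then $\tmix\ge n/(12\epsilon)$.
\end{lemma}
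\begin{proof}
Let $\psi=\phi-\E_{\pi_A}\phi$, and let $\pi_0=(1+\psi/2)\pi_A$, which is $2$-warm. In $L^2(\pi_A)$ we have $\inprod\psi{P_A^n\psi}\ge\Var\phi-\epsilon/2\ge(1-3\epsilon)\Var\phi$. Let $\ell$ be the largest even integer at most $1/(6\epsilon)$, so that $\ell\ge1/(12\epsilon)$. Jensen's inequality for the spectral measure of the self-adjoint operator $P_A^n$ gives
\[\inprod\psi{P_A^{n\ell}\psi}\ge(1-3\epsilon)^\ell\Var\phi\ge\tfrac1{12}.\]
Thus the means of $\phi$ under $\pi_0P_A^{n\ell}$ and $\pi_A$ differ by at least $\frac1{24}$, and their total variation distance is at least $\frac1{48}$. This distance is nonincreasing in time.
\end{proof}

We will use that $\Var(\cos Z)=\frac12(1-e^{-1})^2>\frac16$ for $Z\sim\Nor(0,1)$.

\section{Finite propagation speed}

\begin{theorem}[Finite propagation speed]\label{thm:speed}
There is an absolute constant $c_0\in(0,\frac1{100}]$ such that the following holds for $d\ge C$ and $\delta=d^{-c_0}$. Let an algorithm make $\tau\le d/\delta$ scalar queries to a GOE matrix $W$, where $\tau$ may depend on the answers, and output unit vectors $v,w\in\R^d$. With probability at least $1-\delta$, there is an entire function $h$ such that
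\[|h(m)|\le e^{C(1+\tau/d)}\ \text{ for }|m|\le3,\qquad|v^\top H_W(m)w-h(m)|\le\delta\ \text{ for }|m|\le1-\delta.\]
If $\tau=0$, one can take $h\equiv\inprod vw$.
\end{theorem}

Comparing Taylor coefficients gives the form stated in the introduction:
\[|v^\top U_j(W/2)w|\le e^{C(1+\tau/d)}3^{-j}+4\delta\qquad\text{for all }j\le1/\delta.\]

In this section only, $a\lesssim b$ means $|a|\le\delta^{-C}b$ with $C$ independent of $c_0$. We fix $c_0$ last, so that all these factors are smaller than $d^{1/100}$.

By Gram--Schmidt, we may assume the queries $M_1,M_2,\dots$ are orthonormal. We continue them arbitrarily after time $\tau$, up to time $d/\delta$. The answers $\xi_t=\tr(M_tW)$ are then independent $\Nor(0,2/d)$. Define
\[S_t=\sum_{i\le t}\xi_iM_i,\qquad V_t=\frac2d\sum_{i\le t}M_i^2,\qquad B_t(m)=I-mS_t+m^2V_t.\]
Given the transcript up to time $\tau$, including the algorithm's random choices, we have $W=S_\tau+W_\perp$. Here $W_\perp$ is the projection of a GOE matrix onto the orthogonal complement of $M_1,\dots,M_\tau$. For a complete orthonormal basis of symmetric matrices and any matrix $X$,
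\begin{equation}\label{eq:complete}
\frac2d\sum_iM_iXM_i=\frac{\tr X}dI+\frac{X^\top}d.
\end{equation}
Hence $0\preceq V_t\preceq(1+\frac1d)I$. Also $\tr V_t=2t/d$, so $\fro{V_t}^2\le4t/d$. By Gaussian and chi-squared tail bounds, with probability at least $1-1/d$,
\begin{equation}\label{eq:good}
\xi_t^2\le\frac1{\delta d}\quad\text{and}\quad\fro{S_t}^2\le4\Big(1+\frac td\Big)\qquad\text{for all }t\le d/\delta.
\end{equation}

Call $m$ \emph{admissible} if $|m|=1-\delta$ and $|\operatorname{Im}m|\ge\delta^{10}$. The imaginary part of $B_t(m)/m$ is $(\operatorname{Im}m)(V_t-|m|^{-2}I)$. For admissible $m$ it is definite, with eigenvalues at least $\delta^{11}$ in absolute value. So $\norm{B_t(m)^{-1}}\lesssim1$ deterministically.

\begin{lemma}[Conditional resolvent]\label{lem:resolvent}
Fix an admissible $m$, and condition on a transcript up to time $\tau$ with $\fro{S_\tau}^2\le8/\delta$. Then $\E|v^\top(H_W(m)-B_\tau(m)^{-1})w|^2\lesssim1/d$.
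\end{lemma}
\begin{proof}
Drop the subscript $\tau$. Let $z=m+m^{-1}$, $G=(zI-W)^{-1}=mH_W(m)$ and $\bar G=\E G$. Since $|\operatorname{Im}z|\ge\delta^{11}$, we have $\norm G\lesssim1$. The derivative of $G$ in direction $M$ is $GMG$. So the Gaussian Poincar\'e inequality gives, for every fixed matrix $Y$,
\begin{equation}\label{eq:poincare}
\Var\tr(YG)\lesssim\fro Y^2/d.
\end{equation}
Let $S'$ be the projection of an independent GOE matrix onto the span of the queries. Then $S'+W_\perp$ is a GOE matrix, and its resolvent $G'$ satisfies $\E\fro{G-G'}\lesssim\E\fro{S-S'}\lesssim1$. By orthogonal invariance, $\E G'=m'I$ for a scalar $m'$. By Fact~\ref{fact:goe} and \eqref{eq:cheb} with $\theta=0$, $|m'-m|\lesssim d^{-1/2}$. Therefore
\begin{equation}\label{eq:Gbar}
\fro{\bar G-mI}\lesssim1.
\end{equation}

Define $\mathcal K(X)=\frac2d\sum_{i\le\tau}M_iXM_i$, so that $\mathcal K(I)=V$. Gaussian integration by parts and \eqref{eq:complete} give $\E[W_\perp G]=\E[(\frac{\tr G}dI+\frac Gd-\mathcal K(G))G]$. Taking expectations in $(zI-S-W_\perp)G=I$, we obtain
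\begin{equation}\label{eq:dyson}
\frac1mB(m)\bar G=I+\E[FG],\qquad F=\Big(\frac{\tr G}d-m\Big)I+\frac Gd-\mathcal K(G-mI).
\end{equation}
We claim that $\E\norm{Fu}\lesssim d^{-1/2}$ for every real unit vector $u$. For the first two terms of $F$, this follows from \eqref{eq:poincare} and \eqref{eq:Gbar}. For the third, let $u'$ be another real unit vector and write
\[u'^\top\mathcal K(X)u=\frac2d\tr(Y_{u'}X),\qquad Y_{u'}=\sum_{i\le\tau}(M_iu)(M_iu')^\top.\]
Bessel's inequality gives $\sum_i(p^\top M_iq)^2\le1$ for unit vectors $p,q$. By Cauchy--Schwarz, $\norm{Y_{u'}}\le1$, and so $\fro{Y_{u'}}\le\sqrt d$. With \eqref{eq:Gbar}, this shows $\norm{\mathcal K(\bar G-mI)}\lesssim d^{-1/2}$. Summing \eqref{eq:poincare} over $u'$ in an orthonormal basis shows $\E\norm{\mathcal K(G-\bar G)u}^2\lesssim d\cdot d^{-2}$. This proves the claim.

Since $F^\top=F$ and $\norm G\lesssim1$, the claim gives $\norm{\E[FG]}\lesssim d^{-1/2}$. Multiplying \eqref{eq:dyson} by $B(m)^{-1}$ yields $\norm{\E H_W(m)-B(m)^{-1}}\lesssim d^{-1/2}$. Finally, apply \eqref{eq:poincare} with $Y=wv^\top$.
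\end{proof}

Lemma~\ref{lem:resolvent} holds for any revealed matrix $S_\tau$ of moderate size. The next lemma uses the fact that $S_\tau$ was built from unbiased answers. Define
\[\Delta_t(m)=\det B_t(m)\cdot\exp\Big(m\tr S_t-\frac{m^2t}d\Big).\]

\begin{lemma}[The determinant is conserved]\label{lem:det}
Fix an admissible $m$. With probability at least $1-2d^{-1/4}$, we have $|\Delta_t(m)-1|\lesssim d^{-1/8}$ for all $t\le d/\delta$.
\end{lemma}
\begin{proof}
Let $R_t=B_t(m)^{-1}$ and $E_t=R_t-I=R_t(mS_t-m^2V_t)$. As long as \eqref{eq:good} holds, $\fro{E_t}\lesssim1$, and the increment $X_t=-m\xi_tM_t+\frac{2m^2}dM_t^2$ of $B_t$ has $\fro{X_t}\lesssim d^{-1/2}$.

Abbreviate $R=R_{t-1}$, $E=E_{t-1}$ and $M=M_t$. We use the expansion $\det(I+Y)=\exp(\tr Y-\frac12\tr Y^2+O(\fro Y^3))$ with $Y=RX_t$, together with the identity
\[2\tr(RM^2)-\tr(RMRM)=1-\tr(EMEM).\]
These give $\Delta_t/\Delta_{t-1}=e^{\omega_t}$, where
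\begin{equation}\label{eq:increment}
\omega_t=-m\xi_t\tr(EM)-\frac{m^2}2\Big(\xi_t^2-\frac2d\Big)\tr(RMRM)-\frac{m^2}d\tr(EMEM)+r_t,\qquad r_t\lesssim d^{-3/2}.
\end{equation}

To bound the sum of the $\omega_t$, divide time into blocks of length $\lceil\sqrt d\rceil$. Suppose a block starts after time $s$. Within it, orthonormality gives $\fro{S_t-S_s}\lesssim d^{-1/4}$, and also $\fro{V_t-V_s}\lesssim d^{-1/2}$. Hence $\fro{E_t-E_s}\lesssim d^{-1/4}$. Bessel's inequality, for sums over the block, gives
\[\sum_t|\tr(E_sM_t)|^2\le\fro{E_s}^2,\qquad\sum_t|\tr(E_sM_tE_sM_t)|^2\le\sum_t\fro{E_sM_tE_s}^2\le\fro{E_s}^4.\]
The last step holds because the map $M\mapsto E_sME_s$ has Hilbert--Schmidt norm $\fro{E_s}^2$. These bounds hold pathwise, so adaptivity does not affect them. Replacing $E_s$ by $E_{t-1}$ and summing over the $\lesssim\sqrt d$ blocks, with Cauchy--Schwarz inside each block for the second sum, we get
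\[\sum_t|\tr(E_{t-1}M_t)|^2\lesssim d^{1/2},\qquad\sum_t|\tr(E_{t-1}M_tE_{t-1}M_t)|\lesssim d^{3/4}.\]
So the last two terms of \eqref{eq:increment} contribute $\lesssim d^{-1/4}$ in total. The first two terms are martingale differences. Stop their sum at the first time \eqref{eq:good} fails. The stopped martingale has second moment $\lesssim d^{-1}\cdot d^{1/2}+d\cdot d^{-2}\lesssim d^{-1/2}$. By Doob's inequality, its maximum is $\lesssim d^{-1/8}$ with probability at least $1-d^{-1/4}$. Since $\Delta_0=1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Let $\operatorname{adj}$ denote the adjugate, and define the entire function
\[h(m)=\exp\big(m\tr S_\tau-m^2\tau/d\big)\,v^\top\operatorname{adj}(B_\tau(m))\,w.\]
It equals $\inprod vw$ if $\tau=0$. By Cramer's rule, $h=\Delta_\tau\cdot v^\top B_\tau^{-1}w$ wherever $B_\tau$ is invertible.

The growth bound is Carleman's inequality, whose proof is short. Write $B_\tau(m)=I+X$, with singular values $\sigma_i$. The norm of the adjugate is the product of all but the smallest $\sigma_i$. Using $\log\sigma\le(\sigma^2-1)/2$, we find
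\[\log\norm{\operatorname{adj}(I+X)}\le\tfrac12+\operatorname{Re}\tr X+\tfrac12\fro X^2.\]
Here $\tr X=-m\tr S_\tau+2m^2\tau/d$. Under \eqref{eq:good}, $\fro X^2\le C(1+\tau/d)$ for $|m|\le3$. So $|h|\le e^{C(1+\tau/d)}$ on that disk.

For the approximation, take a $\delta^9$-net of the circle $|m|=1-\delta$ consisting of $O(\delta^{-9})$ admissible points. Apply Lemmas~\ref{lem:resolvent} and~\ref{lem:det} at each point, and use Fact~\ref{fact:goe}. For $c_0$ small enough, with probability at least $1-\delta$, the bounds \eqref{eq:good} hold, $\norm W\le2+\delta^2/2$, and $|h-v^\top H_Ww|\le\delta/2$ on the net.

Let $M$ be the maximum of $|h|$ on the circle. Since $\tau/d\le1/\delta$, Lemma~\ref{lem:extrap} and Cauchy's estimate give $|h'|\le C(M+1)/\delta$ on $|m|\le1-\delta$. On the net, $|h|\le3\delta^{-2}$ by \eqref{eq:Hbound}. So $M\le3\delta^{-2}+C\delta^8(M+1)$, and $M\le4\delta^{-2}$. Thus both $h$ and $v^\top H_Ww$ are $C\delta^{-4}$-Lipschitz on the disk $|m|\le1-\delta$, and they differ by at most $\delta$ on its boundary. The maximum principle extends this to the disk.
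\end{proof}

\section{Mixing time bounds for scalar queries}

In this section $\kappa\ge C$, $d\ge\kappa^C$, and $\delta=d^{-c_0}$. We write $a\approx b$ for $|a-b|\le\kappa^C\delta$. The exponent in the assumption on $d$ is chosen last, so that each such error is at most $\sqrt\delta$.

\subsection{The planted instance}

Set
\[s=\sqrt{10/\kappa},\qquad\theta=1-s,\qquad z_0=\theta+\theta^{-1}=2+s^2/\theta,\qquad A=z_0I-W.\]
Let $\mathcal G$ be the set of symmetric $W$ with $\norm W\le2+s^2/2$ and $\mathcal W_1(\rho_W,\rho)\le\delta$. For $W\in\mathcal G$ we have $\frac5\kappa I\preceq A\preceq5I$. Draw $(W,x)$ from the density proportional to
\begin{equation}\label{eq:planted}
\mathbf 1_{\mathcal G}(W)\exp\Big(-\frac d4\fro W^2-\frac12x^\top Ax\Big).
\end{equation}
Given $W$, we have $x\sim\pi_A$. Completing the square shows that, given $x$, the matrix $W$ is distributed as $W_0+xx^\top/d$ conditioned on $\mathcal G$, where $W_0$ is a GOE matrix. Write $H=H_W$ and $H_0=H_{W_0}$.

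Call a vector $y$ \emph{typical} for $W$ if, with $v=y/\norm y$, for all $|m|\le\theta$,
\[\frac{\norm y^2}d\approx\theta,\qquad v^\top H(m)v\approx\frac1{1-\theta m},\qquad v^\top|H(m)|v\le\frac4{1-|m|}.\]
Here $|H(m)|$ is obtained by replacing each eigenvalue of $H(m)$ with its modulus, and the constant in $\approx$ is the one produced by the next proof.

\begin{lemma}\label{lem:typical}
For $W\in\mathcal G$, a draw $y\sim\pi_A$ is typical with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Split $[-3,3]$ into $O(1/\delta)$ intervals of length at most $\delta$. If $P$ is the spectral projector of $W$ for one of them, then $\norm{Py}^2/d$ has mean $\tr(PA^{-1})/d$ and variance at most $\kappa^2/d$. By Chebyshev's inequality, with probability $1-\delta$ all these quantities are within $\delta^2$ of their means. On this event, using $\mathcal W_1(\rho_W,\rho)\le\delta$,
\[\frac1d\,y^\top F(W)y\approx\int\frac{F(\lambda)}{z_0-\lambda}\,d\rho(\lambda)\]
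for every $F$ whose size and Lipschitz constant on $|\lambda|\le2+s^2/2$ are at most $\kappa^2$.

Since $z_0-\lambda=(1+\theta^2-\theta\lambda)/\theta$, the first two properties follow from \eqref{eq:cheb}. For the third, substitute $\lambda=2\cos\varphi$, so that $d\rho/(z_0-\lambda)\le\frac2\pi d\varphi$. The AM--GM inequality and the Poisson integral then give
\[\frac1\theta\int\frac{d\rho(\lambda)}{(z_0-\lambda)|1+m^2-m\lambda|}\le\frac1{\pi\theta}\int_0^{2\pi}\frac{d\varphi}{|1-me^{i\varphi}|^2}=\frac2{\theta(1-|m|^2)}.\qedhere\]
\end{proof}

The function $1/(1-\theta m)$ associated with a typical vector has a pole at $1/\theta$, just outside the unit circle. By Theorem~\ref{thm:speed}, a few queries cannot create such a pole. The next lemma shows that a typical output must therefore inherit the pole from the input.

\begin{lemma}\label{lem:sign}
There is a constant $c_1>0$ with the following property. Draw $(W,x)$ from \eqref{eq:planted}. Let an algorithm receive $x$, make $\tau$ scalar queries to $A$, and output $y$. Put $k=10+\tau/d$, $u=x/\norm x$ and $v=y/\norm y$. Outside an event of probability $C\delta$, the vector $x$ is typical and the following holds. If $y$ is typical and $k\le c_1\sqrt\kappa\log d$, then there are a sign $\sigma\in\{\pm1\}$ and an entire function $a$ such that
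\[|a|\le e^{Ck}\text{ on }|m|\le3,\qquad v^\top H(m)u\approx\frac{a(m)}{1-\theta m}\text{ on }|m|\le\theta,\qquad|a(1/\theta)-\sigma|\le\delta^{1/5}.\]
\end{lemma}
\begin{proof}
We may stop the algorithm after $d/\delta$ queries. By Lemma~\ref{lem:typical}, we may condition on an $x$ with $\theta':=\norm x^2/d\approx\theta$. First consider $W=W_0+\theta'uu^\top$ without conditioning on $\mathcal G$. Since $x$ is known, queries to $A$ are equivalent to queries to $W_0$.

Apply Theorem~\ref{thm:speed} to the pairs $(v,u)$ and $(v,v)$, and with no queries to the pair $(u,u)$. With probability $1-C\delta$, there are entire functions $a,b$ bounded by $e^{Ck}$ on $|m|\le3$ such that, on $|m|\le1-\delta$,
\[v^\top H_0u\approx a,\qquad v^\top H_0v\approx b,\qquad u^\top H_0u\approx1.\]
By Fact~\ref{fact:goe}, we may also assume $\norm{W_0}\le2+s^2/8$ and $\mathcal W_1(\rho_{W_0},\rho)\le\delta/2$.

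On this event, $W\in\mathcal G$. To see this, let $m_1=1-s/2$ and $z_1=m_1+m_1^{-1}\in[2+s^2/4,\,2+s^2/2]$. Then $\theta'u^\top(z_1I-W_0)^{-1}u\approx\theta m_1\le1-s$, which implies $W_0\preceq W\prec z_1I$. The rank-one term moves the eigenvalue distribution by at most $\theta'/d$ in $\mathcal W_1$. In particular, $\mathcal G$ has probability at least $\frac12$, and conditioning on it at most doubles the failure probability.

For $|m|\le\theta$, the Sherman--Morrison formula now gives
\[v^\top Hu=\frac{v^\top H_0u}{1-m\theta'u^\top H_0u}\approx\frac a{1-\theta m},\qquad v^\top Hv\approx b+\frac{\theta ma^2}{1-\theta m}.\]
If $y$ is typical, the entire function
\[F(m)=(1-\theta m)b(m)+\theta m\,a(m)^2-1\]
therefore satisfies $|F|\le\sqrt\delta$ on $|m|\le\theta$. It also satisfies $|F|\le e^{Ck}$ on $|m|\le3$. Since $1/\theta\le1+2s$, Lemma~\ref{lem:extrap} yields
\begin{equation}\label{eq:pole}
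|a(1/\theta)^2-1|=|F(1/\theta)|\le2e^{Cks}\delta^{1/4}\le\delta^{1/5},
\end{equation}
provided $c_1$ is small enough. One of $|a(1/\theta)\pm1|$ is at least $1$, so the other is at most $\delta^{1/5}$.
\end{proof}

\subsection{Reversible samplers}

Let $(\lambda_j,u_j)$ be the eigenpairs of $A$. Define the set of slow modes and their test functions by
\[J=\{j:\lambda_j\le3s^2\},\qquad\phi_j(x)=\cos\big(\sqrt{\lambda_j}\inprod{u_j}x\big).\]
The set $J$ includes every eigenvalue of $W$ above $2-\frac32s^2$, and $\rho([2-s^2,2])\ge cs^3$. So $|J|\ge cs^3d$ for $W\in\mathcal G$.

\begin{proposition}[Speed limit]\label{prop:limit}
In the setting of Lemma~\ref{lem:sign}, suppose that $y\sim\pi_A$ given $W$. Then
\[\E\Big[\frac1{|J|}\sum_{j\in J}\big(\phi_j(y)-\phi_j(x)\big)^2\Big]\le\frac{C\,\E[k^2]}\kappa.\]
\end{proposition}
\begin{proof}
The average over $J$ is at most $4$. So it is at most $4s^2k^2$ when $k>1/s$, and events of probability $C\delta$ are negligible. We may therefore assume that $k\le1/s$, that $x$ and $y$ are typical, and that the conclusion of Lemma~\ref{lem:sign} holds. Put
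\[w=v-\sigma u,\qquad g(m)=2\sigma\,\frac{a(1/\theta)-a(m)}{1-\theta m}.\]
The singularity of $g$ is removable, and $|g|\le e^{Ck}$ on $|m|\le3$ by the maximum principle. On $|m|\le\theta$ we have $w^\top Hw\approx(2-2\sigma a)/(1-\theta m)$, and hence $|w^\top Hw-g|\le s$.

On the circle $|m|=1-1/k\le\theta$, typicality gives
\[|w^\top Hw|\le w^\top|H|w\le2v^\top|H|v+2u^\top|H|u\le16k.\]
Lemma~\ref{lem:extrap}, with $1/k$ in place of $s$, shows $|g|\le Ck$ on $|m|\le1+2/k$. By Cauchy's estimate, $mg(m)$ is $Ck^2$-Lipschitz on $[0,1]$.

Let $\theta_1=1-2s$. Then $\theta H(\theta)=A^{-1}$ and $\theta_1H(\theta_1)=(A+tI)^{-1}$ for some $t\ge3s^2$. The difference of these matrices is positive semidefinite, and its eigenvalues on the slow modes are at least $1/(6s^2)$. Therefore
\[\frac1{6s^2}\sum_{j\in J}\inprod{u_j}w^2\le|\theta g(\theta)-\theta_1g(\theta_1)|+2s\le Csk^2.\]
Finally, $y-\sigma x=\norm xw+(\norm y-\norm x)v$, where $\norm x^2\le d$ and $|\norm y-\norm x|\le\sqrt{\delta d}$. So $\sum_{j\in J}\inprod{u_j}{y-\sigma x}^2\le Cds^3k^2$. Since $\phi_j$ is even,
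\[\frac1{|J|}\sum_{j\in J}\big(\phi_j(y)-\phi_j(x)\big)^2\le\frac{3s^2\cdot Cds^3k^2}{cs^3d}\le Cs^2k^2.\qedhere\]
\end{proof}

\begin{theorem}[Tradeoff for reversible samplers]\label{thm:tradeoff}
Let $\kappa\ge C$, $d\ge\kappa^C$ and $K\ge1$. Consider a reversible sampler that makes at most $K$ scalar queries per step. Then
\[\tmix\ge c\,\kappa\,\min\Big(\frac dK,\frac{d^2}{K^2}\Big).\]
The same bound holds if the number of queries per step only has mean square at most $K^2$ at stationarity, for every target.
\end{theorem}
\begin{proof}
Run $n=\lceil d/K\rceil$ steps from $x$, and let $y$ be the result. By Minkowski's inequality, $\E\tau^2\le(nK)^2\le(d+K)^2$. By Proposition~\ref{prop:limit} and averaging, some target and some $\phi_j$ satisfy
\[\E\big(\phi_j(y)-\phi_j(x)\big)^2\le\epsilon:=C(1+K/d)^2/\kappa.\]
If $\epsilon\le\frac1{12}$, Lemma~\ref{lem:diffusion} gives the claim. Otherwise $K\ge cd\sqrt\kappa$, because $\kappa$ is large, and the claim follows from $\tmix\ge1$.
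\end{proof}

\subsection{Arbitrary samplers}

\begin{theorem}[Total query complexity]\label{thm:total}
Let $\kappa\ge C$ and $d\ge\kappa^C$. Suppose an algorithm receives $x\sim\pi_A$, makes at most $cd\sqrt\kappa\log d$ scalar queries, and outputs $y$. Then for some target, the law of $(x,y)$ has total variation distance at least $1-d^{-c}$ from $\pi_A\otimes\pi_A$.
\end{theorem}
\begin{proof}
For $W\in\mathcal G$, let $\mathcal T_W$ be the set of pairs $(x,y)$ such that $y$ is typical and $|v^\top H(m)u|\le\delta$ for all $|m|\le\theta$. Under $\pi_A\otimes\pi_A$, we have $\E|y^\top H(m)u|^2\le\kappa^3$ for each $m$, while a typical $y$ has $\norm y^2\ge d/2$. Also $m\mapsto v^\top H(m)u$ is $\kappa^2$-Lipschitz. Chebyshev's inequality on a net shows that $\mathcal T_W$ has probability at least $1-C\delta$.

Now run the algorithm on \eqref{eq:planted}. Suppose $(x,y)\in\mathcal T_W$ and the exceptional event of Lemma~\ref{lem:sign} does not occur. Then $|a|\le\sqrt\delta$ on $|m|\le\theta$. As in \eqref{eq:pole}, this gives $|a(1/\theta)|\le\delta^{1/5}$, contradicting $|a(1/\theta)-\sigma|\le\delta^{1/5}$. So $\Pr[(x,y)\in\mathcal T_W]\le C\delta$, and the same bound holds for some fixed $W\in\mathcal G$.
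\end{proof}

An algorithm may ignore $x$, so the bound applies to ordinary sampling as well. Conversely, $O(\sqrt\kappa\log(\kappa d))$ gradients suffice to sample a Gaussian to constant accuracy \cite{CDL23}, and central differences compute the gradient of a quadratic exactly from $2d$ values. The zeroth-order complexity in this regime is therefore $\Theta(d\sqrt\kappa\log d)$.

\section{Mixing time bounds for every condition number}

When $\kappa$ is much larger than $d$, a failure probability of $d^{-c}$ is no longer negligible. For the standard oracles we can use a different instance, for which all the needed moments are controlled.

\begin{theorem}\label{thm:allkappa}
Let $\kappa\ge C$ and $d\ge C$, and let $K\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $d\ge CK^3$, every reversible sampler making at most $K$ gradient queries per step has $\tmix\ge c\kappa/K^2$.
\item[(b)] If $K\le d/10$, every reversible sampler making at most $K$ queries of the form $f(p)$ or $\inprod{\nabla f(p)}{p'}$ per step has $\tmix\ge c\kappa d/K$.
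\end{enumerate}
\end{theorem}

\paragraph{The instance.} Fix an absolute constant $r\ge1000$ such that $\Var\cos(\sqrt r\,\Theta_1)\ge\frac16$ for $\Theta$ uniform on the unit sphere of $\R^r$. This is possible because $\sqrt r\,\Theta_1$ tends in law to $\Nor(0,1)$. Let $\mu=10/\kappa$ and $A=\mu I+XX^\top$, with $X\in\R^{d\times(d-r)}$. Draw $(X,x)$ from the density proportional to
\[\mathbf 1\{\norm X\le3\}\exp\Big(-\frac d2\fro X^2-\frac12x^\top Ax\Big).\]
Then $\frac{10}\kappa I\preceq A\preceq10I$, and $x\sim\pi_A$ given $X$. Given $x$, the \emph{reference law} of $X$ has independent $\Nor(0,(dI+xx^\top)^{-1})$ columns. The true law is the reference law conditioned on $\norm X\le3$, an event of probability at least $\frac12$. So the expectation of a nonnegative variable is at most twice its reference expectation. We write $|Z|_p=(\E|Z|^p)^{1/p}$ under the true law.

Run $n$ steps from $x$, where $n=1$ in case (a) and $n=\lfloor d/(10K)\rfloor$ in case (b). The result $y$ has law $\pi_A$ given $X$.

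\paragraph{Exposing the matrix.} We use the Wishart conditioning argument of \cite{BHSW20}. List $x$, then the vectors appearing in the queries in order, then $y$. Pad the list to length $b=K+2$ in case (a) and $b=2nK+2\le d/4$ in case (b). Apply Gram--Schmidt, choosing an arbitrary new direction whenever a vector is dependent on the earlier ones. This gives orthonormal $q_1=x/\norm x,q_2,\dots,q_b$. Starting from $X_0=X$, define
\[\alpha_i=\norm{X_{i-1}^\top q_i},\qquad p_i=X_{i-1}^\top q_i/\alpha_i,\qquad g_i=X_{i-1}p_i-\alpha_iq_i,\qquad X_i=X_{i-1}(I-p_ip_i^\top).\]
The $p_i$ are orthonormal, $Xp_i=\alpha_iq_i+g_i$, and both $g_i$ and the columns of $X_i$ are orthogonal to $q_1,\dots,q_i$. Thus $Aq_j$ is determined by $(q_i,\alpha_i,p_i,g_i)_{i\le j}$.

Under the reference law, induction gives the following. Given these data up to index $j\ge1$, the matrix $X_j$ has independent $\Nor(0,1/d)$ entries as a map from $\{p_1,\dots,p_j\}^\perp$ to $\{q_1,\dots,q_j\}^\perp$. For $i\ge2$ and given the past, $d\alpha_i^2\sim\chi^2_{d-r-i+1}$, and $g_i$ is an independent $\Nor(0,I/d)$ vector in $\{q_1,\dots,q_i\}^\perp$.

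Let $\Pi$ project onto $\{q_1,\dots,q_b\}^\perp$, and set
\begin{gather*}
Q=[q_2\cdots q_b],\qquad\Gamma=[g_2\cdots g_b],\qquad D=\operatorname{diag}(\alpha_2,\dots,\alpha_b),\\
N=Q^\top\Gamma,\qquad\Lambda=\norm{(D+N)^{-1}}.
\end{gather*}
The matrix $N$ is strictly lower triangular, and $Y:=X[p_2\cdots p_b]=Q(D+N)+\Pi\Gamma$. Write $y=\beta x+w$ with $w$ in the range of $Q$. Then
\begin{equation}\label{eq:split}
w=Y\zeta-\tw,\qquad\text{where }\zeta=(D+N)^{-1}Q^\top w\text{ and }\tw=\Pi\Gamma\zeta.
\end{equation}
The term $Y\zeta$ has no component in the slow space $\ker X^\top$. The term $\tw$ lies in the unexplored space, where the algorithm cannot aim. We bound its length using the following estimates, proved in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:moments}
In both cases, the following hold.
\begin{enumerate}
\item[(i)] $|\beta|_{64}\le C$.
\item[(ii)] $\Pr[\norm\Gamma\ge1+3\sqrt{b/d}+2t/\sqrt d]\le4e^{-t^2/2}$ for $t\ge0$.
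\item[(iii)] $|\Lambda|_{128}\le CK^2$ in case (a), and $|\Lambda|_{128}\le C$ in case (b).
\item[(iv)] If $d\sqrt\eta\ge r+1$, then with probability at least $1-4e^{-d\eta/8}$,
\[\tw^\top(XX^\top+\eta I)^{-1}\tw\le\frac{C\norm\tw^2}{\sqrt\eta},\qquad\tr(XX^\top+\eta I)^{-1}\le\frac b\eta+\frac{Cd}{\sqrt\eta}.\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:wtilde}
We have $\big|\norm\tw\big|_8\le CK\sqrt d$ in case (a), and $\big|\norm\tw\big|_8\le C\sqrt d$ in case (b).
\end{lemma}
\begin{proof}
Since $Y^\top w=(D+N)^\top Q^\top w$, we have $\norm w\le\Lambda\norm{X^\top w}$. Hence
\[\norm\tw\le\norm\Gamma\,\Lambda^2\big(\norm{X^\top y}+|\beta|\norm{X^\top x}\big).\]
Here $\norm{X^\top y}^2\le y^\top Ay\sim\chi^2_d$, and likewise for $x$. H\"older's inequality and Lemma~\ref{lem:moments} bound $\big|\norm\tw\big|_{16}$ by $C\sqrt d$ in case (b), which finishes that case. In case (a), they give the bound $CK^4\sqrt d$.

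To sharpen this in case (a), let $\eta=c_2/K^2$, where $c_2$ is a small constant fixed below. Let $\mathcal E$ be the event that the bounds in (iv) hold, $\norm\Gamma\le1+\frac1{2K}$, and $|\alpha_i-1|\le\frac1{2K}$ for all $i\ge2$. If $d\ge CK^3$ with $C$ large in terms of $c_2$, then (ii), (iv) and chi-squared tail bounds give $\Pr[\mathcal E^c]\le e^{-K}$. So $\mathcal E^c$ contributes at most $CK^4e^{-K/16}\sqrt d\le C\sqrt d$ to $\big|\norm\tw\big|_8$.

On $\mathcal E$, the nilpotence of $D^{-1}N$ gives $(D+N)^{-1}=\sum_{j\le K}(-D^{-1}N)^jD^{-1}$. Hence $\Lambda\le CK$ and $\norm\zeta\le CK\norm w$. From $N\zeta=Q^\top w-D\zeta$, we get $\norm{\Gamma\zeta}-\norm{N\zeta}\le\norm\zeta/K+\norm w\le C\norm w$. Therefore
\begin{equation}\label{eq:leak}
\norm\tw^2=\norm{\Gamma\zeta}^2-\norm{N\zeta}^2\le C\norm w\cdot3\norm\zeta\le CK\norm w^2.
\end{equation}
Let $P_\le$ and $P_>$ be the spectral projectors of $XX^\top$ for $[0,\eta]$ and $(\eta,\infty)$. We have $\norm{P_\le Y}\le\sqrt\eta$ and $P_\le\preceq2\eta(XX^\top+\eta I)^{-1}$. By \eqref{eq:split}, (iv) and \eqref{eq:leak},
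\[\norm{P_\le w}\le\sqrt\eta\,\norm\zeta+C\eta^{1/4}\norm\tw\le C(c_2^{1/2}+c_2^{1/4})\norm w\le\tfrac12\norm w\]
for small enough $c_2$. It follows that $\norm w\le2(\norm{P_>y}+|\beta|\norm{P_>x})$.

Let $\Sigma=\tr(P_>A^{-1})$. On $\mathcal E$, we have $\Sigma\le2\tr(XX^\top+\eta I)^{-1}\le CdK$. Given $X$, each of $P_>x$ and $P_>y$ is a centered Gaussian vector with mean squared norm $\Sigma$. So $\norm{P_>x}/\sqrt\Sigma$ and $\norm{P_>y}/\sqrt\Sigma$ have bounded sixteenth moments. With (i), this gives $\big|\norm w\mathbf 1_{\mathcal E}\big|_8\le C\sqrt{dK}$. Now apply \eqref{eq:leak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allkappa}]
Let $P_0$ project onto $\ker X^\top$, which has dimension $r$, and fix a unit vector $u$ in this space. Define
\[\phi(x)=\cos\big(\sqrt r\,\inprod ux/\norm{P_0x}\big).\]
Its variance under $\pi_A$ is at least $\frac16$. It is unchanged when $x$ is multiplied by a nonzero scalar, and $y=\beta x+w$. So
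\[|\phi(y)-\phi(x)|\le2\sqrt r\,\norm{P_0w}/\norm{P_0y}.\]
Let $\tilde P$ project onto $\ker X_b^\top\cap\operatorname{range}\Pi$. By \eqref{eq:split} and $\ker X^\top\subseteq\ker X_b^\top$, we have $\norm{P_0w}=\norm{P_0\tw}\le\norm{\tilde P\tw}$. Under the reference law and given the exposed data, $\tw$ is fixed, and $\tilde P$ is a uniformly random rank-$r$ projector on a space of dimension $d-b$. Hence $\norm{\tilde P\tw}^2=Z\norm\tw^2$ with $|Z|_4\le C/d$. Also $\mu\norm{P_0y}^2\sim\chi_r^2$. By H\"older's inequality,
\[\E\big(\phi(y)-\phi(x)\big)^2\le4r\,|Z|_4\,\big|\norm\tw\big|_8^2\,\big|\norm{P_0y}^{-2}\big|_2\le\frac C{\kappa d}\big|\norm\tw\big|_8^2.\]
By Lemma~\ref{lem:wtilde}, the right side is at most $CK^2/\kappa$ in case (a) and $C/\kappa$ in case (b). The same bound holds for some fixed $X$. If it is at most $\frac1{12}$, Lemma~\ref{lem:diffusion} completes the proof. Otherwise we are in case (a) with $K\ge c\sqrt\kappa$, and $\tmix\ge1$ suffices.
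\end{proof}

\section{Matching upper bound}

\begin{proposition}\label{prop:upper}
For $d,K\ge2$, there is a reversible sampler making at most $K$ function evaluations per step with
\[\tmix\le C\Big(1+\kappa\min\Big(\frac dK,\frac{d^2\log^2d}{K^2}\Big)\Big).\]
The bound $C(1+\kappa d/K)$ is attained on all strongly logconcave targets with condition number $\kappa$.
\end{proposition}

For the second term we apply Szegedy's product of two reflections \cite{Sze04} to a Gibbs sweep, which is possible classically for Gaussian targets. Chebyshev acceleration of Gaussian Gibbs samplers appears in \cite{FP17}, and the estimate for one sweep follows \cite{Osw94}.

\begin{proof}
A chain with absolute spectral gap $\gamma$ mixes from a $2$-warm start in $O(1/\gamma)$ steps. By \cite{ALPW24}, RWM with proposal variance $1/(Ld)$ has spectral gap at least $c/(\kappa d)$ for every strongly convex, $L$-smooth $f$ with condition number $\kappa$. Grouping $\lfloor K/2\rfloor$ lazy RWM steps proves the first bound. For the second, we may assume $K\ge6d$ and $\frac1\kappa I\preceq A\preceq I$.

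Introduce independent $\xi,\xi'\sim\Nor(0,I)$. Let $\mathsf S_i$ be the update
\[t=(Ax)_i+\sqrt{2-A_{ii}}\,\xi_i,\qquad x_i\gets x_i-t,\qquad\xi_i\gets\xi_i-\sqrt{2-A_{ii}}\,t,\]
which costs three function values. In the coordinates $(A^{1/2}x,\xi,\xi')$, it is the reflection with normal $(A^{1/2}e_i,\sqrt{2-A_{ii}}\,e_i,0)$. Let $\mathsf S=\mathsf S_d\cdots\mathsf S_1$. Let $\mathsf X$ swap $\xi$ and $\xi'$, let $\mathsf Z$ negate both, and put $\mathsf U=\mathsf S^{-1}\mathsf X\mathsf S$. One step of the sampler draws $\xi,\xi'$ and a uniform $j\in\{1,\dots,k\}$, where $k=\lfloor K/(6d)\rfloor$. It applies $(\mathsf Z\mathsf U)^j$ and keeps $x$.

In these coordinates, $\mathsf U$ and $\mathsf Z$ are symmetric orthogonal matrices. The top left block of $\mathsf U$ is $T=F^\top F$, where $F$ represents one sweep of the coordinate descent updates $x_i\gets x_i-(Ax)_i$. The vector $t$ of steps in this sweep solves $(I+A_<)t=Ax$, where $A_<$ is the strict lower triangle of $A$. A dyadic decomposition gives $\norm{A_<}\le\lceil\log_2d\rceil$. The sweep decreases $x^\top Ax$ by at least $\norm t^2\ge c\,x^\top Ax/(\kappa\log^2d)$. So the eigenvalues of $T$ are $\cos\varphi_i$, with $\varphi_i\in(0,\pi/2]$ and $\varphi_i^2\ge c/(\kappa\log^2d)$.

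The matrix $\mathsf Z\mathsf U+(\mathsf Z\mathsf U)^{-1}$ is block diagonal with top left block $2T$. By the Chebyshev recurrence, the top left block of $(\mathsf Z\mathsf U)^j$ is $\cos(j\arccos T)$. Thus, given $j$, the step acts in the eigenbasis of $T$ as independent standard Gaussian autoregressions with coefficients $\cos(j\varphi_i)$. The kernel is therefore reversible. Its eigenfunctions are the Hermite polynomials, with eigenvalues $\E_j\prod_i\cos(j\varphi_i)^{n_i}$. Every nontrivial eigenvalue has modulus at most
\[\max_i\E_j|\cos(j\varphi_i)|\le1-\tfrac12\min_i\E_j\sin^2(j\varphi_i)\le1-c\min\Big(1,\frac{k^2}{\kappa\log^2d}\Big).\qedhere\]
\end{proof}

\appendix
\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
(i) We have $|\beta|\le\norm y/\norm x$. Given $X$, each of $\norm x^2/\tr A^{-1}$ and $\norm y^2/\tr A^{-1}$ is distributed as $Z=\sum_j\omega_jZ_j^2$, where the $Z_j$ are independent standard Gaussians and the weights sum to $1$. All weights are at most $1/r$, since the top eigenvalue of $A^{-1}$ has multiplicity $r$. Positive moments of $Z$ are bounded by Minkowski's inequality. By concavity of the logarithm,
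\[\E e^{-tZ}=\prod_j(1+2t\omega_j)^{-1/2}\le(1+2t/r)^{-r/2}.\]
So the negative moments of $Z$ are at most those of $\chi_r^2/r$, and $\E Z^{-64}\le C$. Now apply Cauchy--Schwarz.

We prove the remaining parts under the reference law, at the cost of a factor of $2$.

(ii) Add to each $g_i$ an independent $\Nor(0,I/d)$ vector in the span of $q_1,\dots,q_i$. This writes $\Gamma=\bar\Gamma-[q_1\cdots q_b]\,\Xi$. Here $\bar\Gamma$ has independent $\Nor(0,1/d)$ entries, and $\Xi$ is a $b\times(b-1)$ matrix of such entries with a fixed subset replaced by zero. By \cite{DS01} and Jensen's inequality, $\E\norm{\bar\Gamma}\le1+\sqrt{b/d}$ and $\E\norm\Xi\le2\sqrt{b/d}$. Apply Gaussian concentration to both norms.

(iii) In case (a), the finite Neumann series gives
\[\Lambda\le b\,\max(1,\norm\Gamma)^b\,\max\big(1,\max_{i\ge2}\alpha_i^{-1}\big)^b.\]
Let $t=256b$. Since $d\ge CK^3$, part (ii) gives $\E\max(1,\norm\Gamma)^t\le1+\E e^{t(\norm\Gamma-1)}\le C$. The formula for negative chi-squared moments gives $\E\alpha_i^{-t}\le(d/(d-r-b-t))^{t/2}\le C$. By Cauchy--Schwarz, $\E\Lambda^{128}\le Cb^{129}$.

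In case (b), the answer to a query involving vectors in the span of $q_1,\dots,q_j$ is determined by $X^\top q_1,\dots,X^\top q_j$. Hence $X^\top q_2,\dots,X^\top q_b$ are independent $\Nor(0,I/d)$ vectors, independent of $p_1$. So $\sqrt d\,Q^\top X_1$, restricted to $p_1^\perp$, is a $(b-1)\times(d-r-1)$ standard Gaussian matrix. Moreover, $(D+N)(D+N)^\top=Q^\top X_1X_1^\top Q$. By \cite[Proposition 10.4]{HMT11}, a $k\times(k+p)$ standard Gaussian matrix with $p\ge4$ satisfies
\[\Pr\Big[\sigma_{\min}^{-1}\ge\frac{te\sqrt{k+p}}{p+1}\Big]\le t^{-(p+1)}\qquad\text{for }t\ge1.\]
Since $b\le d/4$, this gives $\Pr[\Lambda\ge2et]\le t^{-d/2}$, and the moment bound follows.

(iv) Condition on the exposed data. View $X_b$ as a $d'\times(d'-r)$ Gaussian matrix $Z$, where $d'=d-b$, and let $G=(ZZ^\top+\eta I)^{-1}$. Since $XX^\top\succeq X_bX_b^\top$, it suffices to show that $\tr G\le Cd/\sqrt\eta$, and that $u^\top Gu\le C/\sqrt\eta$ for a fixed unit vector $u$.

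We have $\tr(Z^\top GZ)=d'-\eta\tr G$ and $\fro{GZ}^2\le\tr G$. Gaussian integration by parts gives
\[d^2\ge d\,\E\tr(Z^\top GZ)=\E\big[\tr G\,(\eta\tr G-r)-\fro{GZ}^2\big]\ge\E\big[\tr G\,(\eta\tr G-r-1)\big].\]
By Jensen's inequality, $\E\tr G\le(r+1)/\eta+d/\sqrt\eta\le2d/\sqrt\eta$. By rotational invariance, $\E\,u^\top Gu\le4/\sqrt\eta$.

The gradient of $u^\top Gu$ with respect to $Z$ has Frobenius norm $2\norm{Gu}\norm{Z^\top Gu}\le2\eta^{-1/2}u^\top Gu$. So $\log(u^\top Gu)$ and $\log\tr G$ are $2\eta^{-1/2}$-Lipschitz functions of $Z$. By Gaussian concentration, each of $u^\top Gu$ and $\tr G$ exceeds $e$ times its median with probability at most $e^{-d\eta/8}$. Each median is at most twice the corresponding mean.
\end{proof}

\end{document}
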